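# Multiscale Spectrum Truncation for Low-Rank Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $d\times d$ image of rank $r$ from $n$ noisy intensities of its two-dimensional Fourier transform, taken at random frequencies with no mask and no reference signal. The noise in each measurement is as large as the signal. For images with Gaussian factors and every fixed $r\ge2$, we prove that the sample complexity is $d^{1+\Theta(1/r)}$. A polynomial-time algorithm, which needs no initial guess, attains squared error $d^{1+C/r}/n$. No estimator improves on the order $\min\{1,d^{1+c/r}/n\}$. Here $c$ and $C$ are absolute constants. Thus $d^{1+\varepsilon}$ measurements recover all $d^2$ pixels once the rank is a large enough constant, while no fixed rank can be recovered from $d\,\mathrm{polylog}\,d$ measurements. The upper bound extends to unknown link functions when the observer controls a scalar gain.**

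***Index Terms*—Fourier phase retrieval, agnostic matrix phase retrieval (AMPR), spectrum truncation, sample complexity**

## I. Introduction

A diffraction experiment records the Fourier magnitudes of an image and loses the phases. We study the *agnostic matrix phase retrieval* (AMPR) model of [1] with these measurements:

$$y=f(\langle\mathbf M^*,\mathbf X\rangle,\epsilon),\qquad \mathbf X=\zeta\,(s^jt^k)_{0\le j,k<d}.\tag{I.1}$$

In (I.1), $\langle\mathbf M^*,\mathbf X\rangle=\sum M^*_{jk}X_{jk}$, and $s,t$ are independent uniform $2d$-th roots of unity. The real-valued link $f$ is unknown, and $\epsilon$ is independent noise. The gain $\zeta\in\mathbb C$, $|\zeta|\le1$, is drawn independently from a law chosen by the observer. For ordinary intensity data we use $\zeta=1$. We observe $n$ independent pairs $(\mathbf X,y)$.

The image follows the complex version of the ensemble simulated in [1]:

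$$\mathbf M^*=\mathbf U\mathbf V^\top,\qquad \mathbf U,\mathbf V\in\mathbb C^{d\times r}\text{ with i.i.d. }\mathcal{CN}(0,1/d)\text{ entries}.\tag{I.2}$$

Each Fourier coefficient then has size of order one. An image $\mathbf M$ has the same magnitudes as its twin $M^\#_{jk}=\overline{M_{d-1-j,\,d-1-k}}$. We therefore measure error by

$$\operatorname{dist}(\widehat{\mathbf M},\mathbf M)=\min\{\sin\angle(\widehat{\mathbf M},\mathbf M),\ \sin\angle(\widehat{\mathbf M},\mathbf M^\#)\},$$

where $\angle$ is the angle between complex lines.

### A. Motivation

Low rank should allow far fewer measurements than pixels. Liu, Lu, Zhao and Wang [1] give a squared error of order $rd\log d/n$ for their STPower method, but leave two obstacles.

First, their guarantee needs a starting point correlated with $\mathbf M^*$. Their spectral initializer uses a $d^2\times d^2$ matrix, and such initializers need order $d^2$ Gaussian measurements [2]. Second, Stein's identity requires sensing matrices with a density. The authors point out that practical measurements are Fourier measurements, and report an experiment with them for which they have no guarantee.

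We ask how many noisy Fourier measurements a low-rank image needs, and whether an efficient method can reach that number from scratch. Counting parameters gives the wrong answer: the exponent of $d$ exceeds one for every rank, and it tends to one as the rank *grows*.

### B. Related Work

Other guarantees for low-rank phase retrieval use random sensing matrices and an anchor [3], or measure each column separately [4]. A generic image is determined by its noiseless oversampled Fourier magnitudes [5], [6], but the inversion can be badly conditioned [7]. Random masks give provable algorithms [8], [9], with more measurements than pixels. We know of no earlier guarantee for low-rank images from $o(d^2)$ unmasked measurements at constant noise. Table I compares the settings.

Our method reduces (I.1) to recovering several signals from their auto- and cross-correlations. Uniqueness and algorithms for that problem appear in [10]–[12]. It is related to the cross-relation method of blind deconvolution [13], whose small spectral gap and sensitivity to noise are discussed in [14].

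The proofs borrow the generalized Schur algorithm [15], the $\bar\partial$ approach to corona problems [16], Möbius invariance of Gaussian power series [17], and the integration by parts behind the van Trees inequality [18]. The passage from fine to coarse scales is in the spirit of synchronization on grids [19] and adaptive multigrid [20].

TABLE I: Settings and sample sizes, up to logarithms.

| Method | Design | Link | Samples |
|---|---|---|---|
| STPower [1] | sub-Gaussian | unknown | $rd$, given a warm start |
| Anchored regression [3] | Gaussian | quadratic | $rd$, given an anchor |
| PhaseLift [8], [9] | masked Fourier | quadratic | $d^2$ |
| This work | unmasked Fourier | quadratic, or unknown with a gain | $d^{1+\Theta(1/r)}$ |

### C. Main Contributions

1) We give a polynomial-time algorithm with squared error $d^{1+C/r}/n$ (Theorem III.1).
2) We prove a lower bound of the same form for all estimators and all sample sizes (Theorem III.3). In particular, the rate $rd\log d/n$ is unattainable with Fourier measurements.
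3) We quantify how much a phase error must violate the support constraint (Lemma III.2). This is where the exponent $1/r$ enters the algorithm.

### D. Notation

The rank $r\ge2$, the link $f$ and a number $\nu$ are fixed, and $d\to\infty$. Except in the lower bound, $n\le d^\nu$. Constants $c,C$ are absolute, while $c_r,C_r$ may depend on $r,\nu,f$. Put

$$D=d-1,\qquad\Lambda=\lceil d^{3/r}\rceil,\qquad\eta_0=\sqrt{d/n}.$$

A factor $\Lambda$ absorbs any $C_r$ and any power of $\log d$. We write $Y\prec Z$ if $\mathbb P(Y>d^\varepsilon Z)\le d^{-A}$ for all fixed $\varepsilon,A>0$ and large $d$, uniformly in suppressed parameters. Such bounds survive unions of polynomially many events.

On the unit circle, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure, and $g_k$ is the $k$-th Fourier coefficient of $g$. Let $\Pi_L$ project onto the space $\mathcal T_L$ with frequencies $|k|\le L$. Let $P_L$ project onto frequencies in $[-L,D+L]$, where $L$ may be negative, and let $Q_L=I-P_L$. For $N\ge1$, define the dual pair of norms

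$$\|g\|_{(N)}^2=\sum_k(N+|k|)|g_k|^2,\qquad\|h\|_{(N)}^{*\,2}=\sum_k\frac{|h_k|^2}{N+|k|}.$$

All polynomials have degree at most $d^C$, so their supremum norms are controlled by polynomially many values.

Finally, let $a(z)=\mathbf U^\top(1,z,\dots,z^D)^\top\in\mathbb C^r$, define $b(z)$ likewise from $\mathbf V$, and put $a^\#(z)=z^D\overline{a(1/\bar z)}$.

## II. Models and Algorithms

We first turn the data into noisy copies of a rank-one matrix function, and then factor that function. The sample is split into $C_r$ *batches* of equal size $n_0$. An object is *frozen* if it is computed once and reused. Later probabilities are conditional on the image and on all frozen objects.

### A. Lifted Estimator for Fourier AMPR

**Assumption II.1.** The mean $\Psi(w)=\mathbb Ef(w,\epsilon)$ is real analytic near $0\in\mathbb C$, and $\kappa=\Delta\Psi(0)/4\ne0$. Every absolute moment of $f(w,\epsilon)$ is bounded by a polynomial in $|w|$.

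This covers $|w|^2+\epsilon$ with Gaussian noise, Poisson counts with mean $|w|^2$, and a detector that clicks with probability $1-e^{-|w|^2}$. The next identity replaces the second-order Stein identity.

**Proposition II.2.** There are a law for $\zeta$ and a weight $T(\zeta)$, neither depending on $f$, such that $|T|\le d^{o(1)}$ and

$$\mathbb E[T(\zeta)f(\zeta w,\epsilon)]=\kappa|w|^2+O(1/n)\qquad\text{for }|w|\le\log^2d.$$

*Proof:* Let $k=\lceil\sqrt{\log d}\rceil$ and $h=\exp(-\log^{2/3}d)$. Take $\zeta=\sqrt{jh}\,e^{i\theta}$, with $j$ uniform on $\{0,\dots,k\}$ and $\theta$ uniform. Averaging $\Psi$ over $\theta$ gives a power series in $jh|w|^2$ with linear coefficient $\kappa$.

The finite-difference weights $c_j=(-1)^{j-1}\binom kj/j$, $c_0=-\sum_{j\ge1}c_j$, satisfy $\sum_jc_jp(j)=p'(0)$ whenever $\deg p\le k$. Set $T=(k+1)c_j/h$. The bias is at most $2^{k+1}h^k(C_rk\log^4d)^{k+1}$, which is smaller than every power of $1/d$. ∎

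In the algorithm, $y$ now stands for $T(\zeta)y$. If $\Psi(w)=\kappa|w|^2$, we simply take $\zeta=T=1$.

The intensity $|a(s)^\top b(t)|^2$ is bilinear in $a(s)a(s)^*$ and $\overline{b(t)}b(t)^\top$. As an array indexed by $(s,t)$, it therefore has rank at most $r^2$. This leads to the following reduction, proved in Appendix A.

**Proposition II.3.** Suppose $\eta_0\le\Lambda^{-1}$. After polynomial-time preprocessing of boundedly many batches, the following holds with probability $1-o(1)$. There are a matrix $\Gamma$ with $\|\Gamma^{\pm1}\|\le C_r$ and $\tilde a\in\{\Gamma a,\Gamma a^\#\}$ such that every new batch yields a Hermitian trigonometric polynomial of degree at most $D$,

$$\widehat S=\tilde a\tilde a^*+\Xi,\qquad|\langle W,\Xi\rangle|\prec\Lambda n^{-1/2}\|W\|\quad\text{for each fixed }W.\tag{II.1}$$

### B. Multiscale Spectrum Truncation

While factoring (II.1), we write $a$ for $\tilde a$. From one copy of $\widehat S$, Lemma A.2 constructs a vector polynomial $v_0$ with $\|v_0\|_\infty\le2\Lambda$ such that $\psi_0=a^*v_0$ lies in $\mathcal T_{\Lambda^7d}$ and has modulus $1+o(1)$. Freeze $v_0$. Each new batch then gives

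$$x=\widehat Sv_0=\psi_0a+\xi,\qquad\xi=\Xi v_0.\tag{II.2}$$

We must find $u$ for which $\psi_0u$ is nearly constant. Our only constraint is that $a$ has frequencies in $[0,D]$. A slowly varying phase violates this constraint very little, so we remove the phase one scale at a time.

**Definition II.4 (Sampler).** A random polynomial $\rho$ belongs to $\mathcal W_N(\tau)$ if $|\langle h,\rho\rangle|\prec\tau\|h\|_{(N)}^*$ for each fixed $h$. Put $\eta=\Lambda^{C_0}\eta_0$, with an absolute constant $C_0$ chosen later. A *sampler of level $N$* uses boundedly many new batches and returns a polynomial $u$ with

$$\psi_0u=\psi+\rho,\qquad\psi\in\mathcal T_N,\quad\tfrac12\le|\psi|\le2,\quad\rho\in\mathcal W_N(\eta),\tag{II.3}$$

where the unknown function $\psi$ is the same on every call.

The noise level $\eta$ is the same at all levels. Each stage below corrects the noise it inherits, so losses do not multiply across stages.

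---

**Algorithm 1** Multiscale Spectrum Truncation

**Input:** $n$ observations and the rank $r$.

1. **Lifting:** construct (II.1) and (II.2). Start from the sampler $u=1$, of level $N=\Lambda^7d$.
2. **While** $N\ge\Lambda^{15}$:
   - *Spectrum truncation:* keep the small singular directions of the empirical support constraint.
   - *Iteration:* run (A.7) to obtain a sampler of level at most $N/\Lambda$, and update $N$.
3. **Last scale:** use the least singular vector of the support constraint to estimate $a$.
4. **Core:** repeat steps 1–3 for $b$, and fit the remaining $r\times r$ matrix.

**Output:** $\widehat{\mathbf M}$.

---

Appendix A specifies each step. We count arithmetic operations, allowing exact singular value decompositions.

## III. Theoretical Guarantees

### A. Convergence Guarantees

**Theorem III.1.** There is an absolute constant $C$ with the following property. For every fixed $r\ge2$, under (I.1), (I.2) and Assumption II.1, Algorithm 1 runs in polynomial time and, with probability $1-o(1)$,

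$$\operatorname{dist}^2(\widehat{\mathbf M},\mathbf M^*)\le\frac{d^{1+C/r}}n.\tag{III.1}$$

*Proof:* See Appendix A. ∎

### B. Stability Property

For $L\ge0$, let $H_Lg=\sqrt d\,Q_L(ga)$. This operator measures how far $ga$ leaks out of the support widened by $L$. It vanishes on $\mathcal T_L$.

**Lemma III.2.** With probability $1-o(1)$, on the unit circle,

$$d^{-2/r}\le|a|\le\log d,\qquad\|Q_{-L}a\|_\infty\le2\sqrt{L/d}\,\log d\quad(L\ge1),\tag{III.2}$$

and every trigonometric polynomial $g$ and integer $L\ge0$ satisfy

$$\sum_k\min\{(|k|-L)_+,d\}\,|g_k|^2\le\Lambda^C\|H_Lg\|^2.\tag{III.3}$$

*Proof:* See Appendix B. ∎

These bounds pass to $\Gamma a$ and $\Gamma a^\#$ at the cost of a factor $C_r$.

### C. Sample Complexity

**Theorem III.3.** There is an absolute constant $c>0$ with the following property. Let $f(w,\epsilon)=|w|^2+\epsilon$ with $\epsilon\sim\mathcal N(0,1)$. For all large $d$, every $n$, every law of the gain and every estimator,

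$$\mathbb P\Big\{\operatorname{dist}^2(\widehat{\mathbf M},\mathbf M^*)\ge c_r\min\Big(1,\frac{d^{1+c/r}}n\Big)\Big\}\ge c_r.\tag{III.4}$$

*Proof:* See Appendix C. ∎

**Corollary III.4.** For this link and $n=\lfloor d^\nu\rfloor$, consistent recovery is impossible if $\nu\le1+c/r$. It is possible in polynomial time if $\nu>1+C/r$.

In particular, when $r'>(C/c)r$, images of rank $r'$ need polynomially fewer measurements than images of rank $r$.

## IV. Concluding Remark

We have determined the sample complexity exponent of Fourier AMPR up to the constant multiplying $1/r$. Three limitations remain.

- The constants do not match. Our $C$ is large, and Theorem III.1 gives $n=o(d^2)$ only for $r>C$. Applying the recursion of Appendix B to the $2r$ components of $(a,a^\#)$ suggests the exact exponent $2r/(2r-1)$. We have not proved this.
- The degree of the polynomial running time depends on $r$, because the lifting step uses a grid search.
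- The guarantees concern the ensemble (I.2), rather than every low-rank image.

## Appendix

### A. Proof of Theorem III.1

We work on the event of Lemma III.2 for both $a$ and $b$. Write $\operatorname{avg}$ for an average over the frequency grid. The values of $a$ at the even grid points are i.i.d. $\mathcal{CN}(0,I_r)$, and so are those at the odd points. We may therefore assume that all grid moments of $a$ and of $b$ of order at most eight are within $o(1)$ of their Gaussian values. In particular, the Gram matrices of monomials of degree at most four are well conditioned.

*Proof of Proposition II.3:* Put $m=2d$, $S=aa^*$ and $S_b=\bar bb^\top$. Every moment of $y$ is $d^{o(1)}$, so Bernstein inequalities apply after truncation.

*Linear features.* Let $\mathbf e_s$ denote the coordinate vectors of the grid. By the matrix Bernstein inequality [21], the matrix $(m/n_0)\sum_iy_i\mathbf e_{s_i}\mathbf e_{t_i}^\top$ is within $\prec\eta_0$ of $(\kappa\operatorname{tr}(S(s)S_b(t))/m)_{s,t}$ in operator norm. The latter has exactly $r^2$ nonzero singular values, all of order $|\kappa|$. Rescale the responses by the top empirical singular value, so that $|\kappa|$ is comparable to one.

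Scale the top $r^2$ right singular vectors by $\sqrt m$ and clip their entries at $\log^3d$. Call the result $\tau(t)\in\mathbb R^{r^2}$. By singular subspace perturbation, $\tau$ is within $o(1)$ in mean square of a well-conditioned linear image of $S_b$. Hence

$$\mathcal L(X)=\kappa\operatorname{avg}_t\tau(t)\operatorname{tr}(XS_b(t))$$

is a bijection from Hermitian matrices to $\mathbb R^{r^2}$, with $\|\mathcal L^{\pm1}\|$ bounded in terms of $r$ alone.

A new batch gives $Z(s)=(m/n_0)\sum_{i:s_i=s}y_i\tau(t_i)$. Grid functions satisfy $\|W\|_\infty\le\sqrt m\|W\|$ in the normalized grid norm, so Bernstein's inequality yields

$$|\operatorname{avg}_s\langle W(s),Z(s)-\mathcal LS(s)\rangle|\prec n^{-1/2}\|W\|.\tag{A.1}$$

In particular, $\|Z\|_\infty\prec1$.

*Calibration.* Let $\mathcal Q$ be the space of real quadratic forms on Hermitian matrices that vanish at every $vv^*$. Fix a basis $(q_j)$ of $\mathcal Q$. For a linear map $\mathcal K$ from $\mathbb R^{r^2}$ to Hermitian matrices, set

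$$\mu(\mathcal K)=\big(\operatorname{avg}q_j(\mathcal K\mathcal LS)\,(\mathcal LS)^{\otimes2}\big)_j.$$

Then $\mu(\mathcal L^{-1})=0$. Four independent copies of $Z$ estimate $\operatorname{avg}(\mathcal LS)^{\otimes4}$ to accuracy $\prec n^{-1/2}$: apply (A.1) to one factor at a time. Minimize the resulting estimate of $|\mu|$ over a $1/n$-net of $\{\|\mathcal K^{\pm1}\|\le C_r\}$. This gives $|\mu(\mathcal K)|\prec n^{-1/2}$.

Put $\mathcal A=\mathcal K\mathcal L$. By the Gram bound, the polynomials $v\mapsto q_j(\mathcal A(vv^*))$ have coefficients $\prec n^{-1/2}$. Thus the subspace $\mathcal Q\circ\mathcal A$ is within $\prec n^{-1/2}$ of $\mathcal Q$. The map $\mathcal A\mapsto\mathcal Q\circ\mathcal A$ is an orbit map of a Lie group, so it has constant rank. By the constant rank theorem and compactness, $\mathcal A$ is within $\prec n^{-1/2}$ of an invertible $\mathcal A_0$ that preserves $\mathcal Q$.

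The space $\mathcal Q$ contains the real and imaginary parts of all $2\times2$ minors. Its common zero set is therefore $\{\pm vv^*\}$. By connectedness, one of $\pm\mathcal A_0$ maps the positive semidefinite cone onto itself. Every linear bijection with this property has the form $X\mapsto\Gamma X\Gamma^*$ or $X\mapsto\Gamma X^\top\Gamma^*$ [22]. The sign can be read from $\operatorname{avg}\operatorname{tr}\mathcal KZ$, and $S^\top=a^\#a^{\#*}$ on the circle.

Define $\widehat S$ by retaining the discrete Fourier coefficients of $\pm\mathcal KZ$ with $|k|\le D$. Then (II.1) follows from (A.1) and the bound on $\mathcal A-\mathcal A_0$. ∎

The next two lemmas collect the tools used in each stage. For a vector polynomial $Y$, define $[Y]_N=\sup_{L\ge N}\sqrt{d/L}\,\|Q_{-L}Y\|_\infty$.

**Lemma A.1.**

(a) $\|g\|_\infty\prec\|g\|_{(N)}$. If $\chi\in\mathcal T_L$, then $\|\chi g\|_{(N)}\le C(1+L/N)^{1/2}\|\chi\|_\infty\|g\|_{(N)}$.

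(b) A fixed linear map of norm $B$ for $\|\cdot\|_{(N)}$ sends $\mathcal W_N(\tau)$ into $\mathcal W_N(B\tau)$. Elements of $\mathcal W_N(\tau)$ have supremum norm $\prec\tau$.

(c) If $\rho\in\mathcal W_N(\tau)$ and $\rho'\in\mathcal W_N(\tau')$ are independent, then $\rho\rho'\in\mathcal W_N(\tau\tau')$.

(d) $\sqrt d\,\|Q_0(gY)\|\prec[Y]_N\|g\|_{(N)}$ and $[P_N(ga)]_N\prec\|g\|_{(N)}$. Consequently $\|H_Lg\|\prec\|g\|_{(N)}$, and $[P_N(\rho a)]_N\prec\tau$ for $\rho\in\mathcal W_N(\tau)$.

*Proof:* The first bound in (a) is Cauchy–Schwarz. For the second, split $g$ into dyadic frequency blocks, beginning with $|k|\le2\max(L,N)$. Their products with $\chi$ have boundedly overlapping spectra. Part (b) follows by taking adjoints and applying a union bound.

For (c), conditioning on $\rho'$ gives $|\langle h,\rho\rho'\rangle|\prec\tau\|h\overline{\rho'}\|_{(N)}^*$. The squared modulus of the $k$-th coefficient of $h\overline{\rho'}$ is $\prec\tau'^2\sum_j|h_j|^2/(N+|j-k|)$. Now use

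$$\sum_{|k|\le d^C}\frac1{(N+|k|)(N+|j-k|)}\le\frac{C\log d}{N+|j|}.$$

For (d), if $g\in\mathcal T_L$, then $Q_0(gY)=Q_0(gQ_{-L}Y)$. Summing over dyadic blocks proves the first bound.

For the second, $Q_{-L}P_N$ projects onto at most two intervals containing $O(L)$ frequencies. Its norm into $L^\infty$ is $O(\log d)$ from $L^\infty$ and $O(\sqrt L)$ from $L^2$. When $g\in\mathcal T_{L'}$ with $L'\ge L$, only $Q_{-2L'}a$ contributes to $Q_{-L}(ga)$. Apply (III.2), using the first operator bound for $\Pi_Lg$ and the second for each higher dyadic block. The consequences follow from (III.2) and a union bound over point evaluations. ∎

**Lemma A.2.** Let $\phi\in\mathcal T_L^p$.

(a) If $B^{-1}\le|\phi|\le B$, then $e=B^{-2}\phi\sum_{k<m}(1-B^{-2}|\phi|^2)^k$ has degree at most $2mL$. It satisfies $|e|\le B$ and $|1-\phi^*e|\le\exp(-m/B^4)$.

(b) Suppose $\Lambda^{-1}\le|\phi|\le\Lambda$, and $\phi\phi^*$ is known within $\Lambda^{-3}$ uniformly. Then one can compute $e\in\mathcal T_{\Lambda^6L}^p$ with $|e|\le2\Lambda$ and $|\phi^*e|=1+o(1)$.

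(c) Suppose $p=4r$, $L\le\Lambda^7d$, and the components of $\phi$ are independent circular Gaussian polynomials with pointwise variances in $[c,C]$. Then $\Lambda^{-1}\le|\phi|\le\Lambda$ everywhere with probability $1-o(1)$.

*Proof:* Part (a) is a geometric sum.

For (b), take $\Lambda^3L$ equally spaced nodes. By Bernstein's derivative inequality, $\phi$ changes by a relative amount $o(1)$ between neighbors. At each node, take the top unit eigenvector of the given matrix and divide it by the square root of its eigenvalue. Up to a phase and a relative error $o(1)$, this vector is $\phi/|\phi|^2$.

Choose the phases so that consecutive inner products are positive, and spread the mismatch at the last node evenly around the circle. The linear interpolant $\tilde e$ has $|\phi^*\tilde e|=1+o(1)$ and Lipschitz constant at most $C\Lambda^4L$. Its Fejér mean $e$ of order $\Lambda^6L$ is within $C\Lambda^{-2}\log d$ of it, which suffices.

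In (c), the upper bound follows from Gaussian tails. Given that bound, it suffices to check $|\phi|>2/\Lambda$ at $C\Lambda^9d$ nodes. Each node fails with probability at most $(C\Lambda^{-2})^{4r}\le C_rd^{-24}$. ∎

We may assume $\eta\le\Lambda^{-C_*}$ for any chosen absolute constant $C_*$, since otherwise (III.1) is trivial for a large enough $C$. Put $\beta=\eta^{1/3}$. Through the end of Lemma A.3, the constants $C$ depend on neither $C_0$ nor $C_*$. We fix $C_0$ at the end of that lemma. We then choose $C_*$ so large that $\Lambda^C\sqrt\eta\le\beta$ and $\Lambda^{C+C_0}\beta\le1$ for each $C$ that occurs.

Each of the $O(r)$ stages multiplies the bound on polynomial degrees, initially $\Lambda^8d$, by at most $C_r$. All degrees therefore stay below $\Lambda^9d$, and (III.3) gives

$$\sum_k(|k|-L)_+|g_k|^2\le\Lambda^C\|H_Lg\|^2.\tag{A.2}$$

**Lemma A.3.** From a sampler of level $N\in[\Lambda^{15},\Lambda^7d]$, one can construct a sampler of level at most $N/\Lambda$, in polynomial time and with probability $1-o(1)$.

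*Proof:* Put $K_0=\lfloor N/\Lambda^{15}\rfloor$, $K=\Lambda^7K_0$ and $N^+=\Lambda^7K\le N/\Lambda$. The norms indexed by $K$, $N^+$ and $N$ agree up to $\Lambda^C$.

*Step 1: the empirical constraint.* Freeze an output $u_*$ of the sampler and an independent $x$ from (II.2). Let $Y=P_N(u_*x)$. Then $Y-\psi a=P_N(\rho a+u_*\xi)$. Lemma A.1(d) and (II.1) give $[Y-\psi a]_N\le\Lambda^C\eta$. Hence, for all $\chi$ and $L\ge0$,

$$\|\sqrt d\,Q_L(\chi Y)-H_L(\psi\chi)\|\le\Lambda^C\eta\|\chi\|_{(N)}.\tag{A.3}$$

The known function $|u_*|^2v_0^*x$ approximates $|\psi|^2$ uniformly within $\Lambda^C\eta$. By Lemma A.2(a), there is $\omega_0\in\mathcal T_{\Lambda N/2}$ with $|\omega_0|\le2$ and $\|1-\omega_0\psi\|_\infty\le\eta$.

*Step 2: spectrum truncation.* On $\mathcal T_{\Lambda N}$, consider $\chi\mapsto\sqrt d\,Q_{K_0}(\chi Y)$. Let $\mathcal R$ project onto its right singular vectors with singular values at most $\sqrt{\eta K_0}$. Then

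$$\|(I-\Pi_{2K_0})\psi\mathcal R\|\le\Lambda^C\sqrt\eta,\qquad\|(I-\mathcal R)\omega_0g\|\le\Lambda^C\sqrt\eta\,\|g\|\quad(g\in\mathcal T_{K_0}).$$

The first bound follows from (A.2) and (A.3). The second follows from (A.3), Lemma A.1(d) and $H_{K_0}g=0$.

Thus $T=\Pi_{2K_0}\psi\mathcal R$ has norm at most $2$, and $\|T\omega_0g-g\|=o(\|g\|)$ on $\mathcal T_{K_0}$. Taking $g$ to be the Dirichlet kernel at $s$ shows that the functional $\gamma\mapsto(T\gamma)(s)$ has norm comparable to $\sqrt{K_0}$.

Draw $4r$ independent standard complex Gaussian elements $\gamma_\alpha$ of $\mathcal T_{\Lambda N}$. Put $\pi_\alpha=\mathcal R\gamma_\alpha/\sqrt{K_0}$ and $\varphi_\alpha=T\gamma_\alpha/\sqrt{K_0}$. By Lemma A.2(c), $\Lambda^{-1}\le|\varphi|\le\Lambda$. Gaussian tails give $\|\psi\pi-\varphi\|_\infty\le\Lambda^C\sqrt\eta$. We know $\pi$ and approximately know $|\psi|^2$, so Lemma A.2(b) applies to $\bar\varphi$.

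With the resulting $e$, freeze $\chi_0=\pi^\top e\in\mathcal T_{2\Lambda N}$. Set $\psi_1=\psi\chi_0$ and $\psi'=\varphi^\top e$. Then $|\psi'|=1+o(1)$, and Lemma A.2(a) supplies $\omega$ such that

$$\psi',\omega\in\mathcal T_K,\qquad\|\psi_1-\psi'\|_\infty+\|1-\omega\psi_1\|_\infty\le\Lambda^C\sqrt\eta.\tag{A.4}$$

*Step 3: an approximate inverse of multiplication by $\psi_1$.* Let $\bar N$ be the degree bound for $\psi_0u$, plus a sufficiently large multiple $C_r\Lambda N$. For $L_j=2^{j+2}K<\bar N$, $j\ge0$, define

$$\Delta_j=\Pi_{2L_j}-\Pi_{L_j},\qquad\widehat H_j\chi=\sqrt d\,Q_{L_j/2}(\chi\chi_0Y).$$

By (A.4) and Lemma A.1(a), $\|\chi-\omega\psi_1\chi\|_{(K)}\le\Lambda^C\sqrt\eta\|\chi\|_{(K)}$. The function $\Delta_j(\omega\psi_1\chi)$ depends only on frequencies of $\psi_1\chi$ beyond $3L_j/4$. Therefore (A.2) and (A.3) give

$$\|\Delta_j\chi\|_{(K)}\le\Lambda^C\big(\|\widehat H_j\chi\|+\sqrt\eta\,\|\chi\|_{(K)}\big).\tag{A.5}$$

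Let $G_jz$ minimize $\|\widehat H_j\chi-z\|^2+\eta\|\chi\|_{(K)}^2$ over $\mathcal T_{\bar N}$. By the singular value decomposition, the bracket in (A.5) is at most $2\|z\|$ at $G_jz$. It is at most $2\sqrt\eta\|\chi\|_{(K)}$ at $\chi-G_j\widehat H_j\chi$. Thus $\Delta_jG_j$ has norm at most $\Lambda^C$ from $L^2$ to $\|\cdot\|_{(K)}$, and $\Delta_jG_j\widehat H_j$ is within $\Lambda^C\sqrt\eta$ of $\Delta_j$.

Use Lemma A.2(a) to compute $u^\circ$ with $\|u^\circ u_*\chi_0-1\|_\infty\le\eta$. Then $\|u^\circ\psi_1/\psi_0-1\|_\infty\le\Lambda^C\eta$. Define a map into $\mathcal T_{\bar N}$ by

$$\mathcal Eg=\Pi_{4K}(u^\circ g/\psi_0)+\sum_j\Delta_jG_jH_{L_j/2}g.$$

With operator norms taken in $\|\cdot\|_{(K)}$, we obtain

$$\begin{gathered}\|\mathcal E\|\le\Lambda^C,\qquad\|I-\mathcal E\psi_1\|\le\beta\ \text{ on }\mathcal T_{\bar N},\\ \|I-\psi_1\mathcal E\|,\ \|I-\psi'\mathcal E\|\le\beta\ \text{ on }\mathcal T_{\bar N-K}.\end{gathered}\tag{A.6}$$

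Indeed, summing the block estimates gives the second bound with $\Lambda^C\sqrt\eta$ in place of $\beta$. The last two follow by writing $g=\psi_1\omega g+(1-\psi_1\omega)g$ and using (A.4).

Since $H_{L_j/2}$ vanishes on $\mathcal T_{L_j/2}$, we also have $\mathcal E\mathcal T_L\subset\mathcal T_{4L}$ for $L\ge K$. Finally, $R=I-\psi_1\mathcal E$ satisfies $\|R^k\|\le\Lambda^C$ for every $k$, because

$$R^k=I-\psi_1\sum_{j<k}(I-\mathcal E\psi_1)^j\mathcal E.$$

*Step 4: the iteration.* Draw and freeze a target $q\in\mathcal T_K$ with i.i.d. $\mathcal{CN}(0,1/K)$ coefficients. Start from $u_0=0$. For $i=1,\dots,\ell$, take a new $x^{(i)}$ and a new sampler output $u^{(i)}$, and compute

$$\begin{aligned}\chi_i&=q-\Pi_{4K}(u^\circ u_{i-1})-\sqrt d\sum_j\Delta_jG_jQ_{L_j/2}(u_{i-1}x^{(i)}),\\ u_i&=u_{i-1}+u^{(i)}\chi_0\chi_i.\end{aligned}\tag{A.7}$$

Here $\ell$ is a sufficiently large constant $C_r$, fixed before $\bar N$. In terms of $g_i=\psi_0u_i$, the iteration reads

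$$\chi_i=q-\mathcal Eg_{i-1}-w_i,\qquad g_i=g_{i-1}+(\psi_1+\rho_i)\chi_i.$$

The term $w_i$ is the contribution of $\xi^{(i)}$. The term $\rho_i\in\mathcal W_K(\Lambda^C\eta)$ is independent of $\chi_i$.

*Step 5: the noiseless trajectory.* Without $w_i$ and $\rho_i$, the iterates are

$$\chi_i^0=(I-\mathcal E\psi_1)^{i-1}q,\qquad g_i^0=\psi_1\sum_{j\le i}\chi_j^0.$$

Their degrees are at most $C_r\Lambda N\le\bar N-K$. Before it is frozen, $q$ belongs to $\mathcal W_K(1)$ and is independent of $\mathcal E$ and $\psi_1$. By Lemma A.1(b), we may therefore assume $\|\chi_i^0\|_\infty\le\Lambda\beta^{i-1}$.

For $L\ge K$, let $h_L=(I-\Pi_L)g_\ell^0$. Then $\mathcal Eh_L=q-\mathcal E\Pi_Lg_\ell^0-\chi_{\ell+1}^0$, and the first two terms lie in $\mathcal T_{4L}$. Multiply by $\psi'$ and apply (A.6) to get

$$\|h_{5L}\|_{(K)}\le\beta\|h_L\|_{(K)}+d^C\beta^\ell.$$

Iterating gives $\|h_{5^\ell K}\|_{(K)}\le d^C\beta^\ell\le\eta_0$, by the choice of $\ell$.

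*Step 6: the noise.* Put $E_i=g_i-g_i^0$ and $\tilde\chi_i=-\mathcal EE_{i-1}-w_i$. Then $E_1=\rho_1q$, and

$$E_i=RE_{i-1}-\psi_1w_i+\rho_i\chi_i^0+\rho_i\tilde\chi_i.$$

We have $E_1\in\mathcal W_K(\Lambda^C\eta)$, and its degree is at most $\bar N-K$. By (A.6), $RE_1\in\mathcal W_K(\Lambda^C\beta\eta)\subset\mathcal W_K(\eta_0)$.

Let $i\ge2$, and suppose $E_{i-1}\in\mathcal W_K(\Lambda^C\eta)$. Then $\|u_{i-1}\|_\infty\prec\Lambda$, and the three new terms are controlled as follows.

- By (II.1), $w_i$ and $\psi_1w_i$ belong to $\mathcal W_K(\Lambda^C\eta_0)$.
- By Lemma A.1(a), $\rho_i\chi_i^0\in\mathcal W_K(\Lambda^C\beta\eta)\subset\mathcal W_K(\eta_0)$.
- By Lemma A.1(c), $\rho_i\tilde\chi_i\in\mathcal W_K(\Lambda^C\eta^2)\subset\mathcal W_K(\eta_0)$.

Unroll the recursion and use $\|R^k\|\le\Lambda^C$. This gives $E_i\in\mathcal W_K(\Lambda^C\eta_0)$ for $i\ge2$, with an exponent independent of $i$, and closes the induction.

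*Step 7: assembly.* Run (A.7) for $4r$ independent frozen targets $q_\alpha$. Parts (c) and (a) of Lemma A.2 give known $e_\alpha\in\mathcal T_{2\Lambda^5K}$ with $|e_\alpha|\le\Lambda$ and $\sum e_\alpha q_\alpha=1+o(1)$. The new sampler returns $u^+=\sum e_\alpha u_{\ell,\alpha}$. Set

$$\psi^+=\sum_\alpha e_\alpha\Pi_{5^\ell K}g_{\ell,\alpha}^0\in\mathcal T_{N^+}.$$

Step 5 gives $\psi^+=\psi_1+o(1)$ uniformly, so $\frac12\le|\psi^+|\le2$. Steps 5 and 6 give $\psi_0u^+-\psi^+\in\mathcal W_{N^+}(\Lambda^C\eta_0)$. Take $C_0$ to be this last exponent. ∎

*Proof of Theorem III.1:* After $O(r)$ applications of Lemma A.3, we have a sampler of level $N<\Lambda^{15}$. The total number of batches used is at most $C_r$.

Form $Y$ and $\omega_0$ as in Step 1. Let $\chi$ be a least right singular vector, of unit norm, of $\chi\mapsto\sqrt d\,Q_0(\chi Y)$ on $\mathcal T_{\Lambda N}$. Comparing with $\omega_0$ in (A.3) gives $\|H_0(\psi\chi)\|\le\Lambda^C\eta$. By (A.2), $\psi\chi$ is uniformly within $\Lambda^C\eta$ of a constant with modulus in $[1/3,3]$. Also $\|Y-\psi a\|_\infty\le\Lambda^C\eta$.

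Hence $\hat a=P_0(\chi Y)$ is uniformly within $\Lambda^C\eta$ of a well-conditioned linear image of the original $a$ or $a^\#$. Construct $\hat b$ in the same way.

It remains to fit the core. Put $v(s,t)=\hat a(s)\otimes\hat b(t)$. With a new batch, solve for a Hermitian matrix $A$ in

$$\operatorname{avg}_{s,t}\,(v^*Av)\,vv^*=\frac1{n_0}\sum_iy_i\,v(s_i,t_i)v(s_i,t_i)^*.$$

The operator on the left is a tensor product of two well-conditioned Gram operators. Solve the same equation with $\hat b^\#$ in place of $\hat b$.

In one of the two trials, either both factors are reflected or neither is. There $A$ is within $\Lambda^C\eta$ of $\kappa\,\overline{\operatorname{vec}B}\,(\operatorname{vec}B)^\top$, where $B$ is the well-conditioned core in the recovered bases. In the other trial, $A$ is that close to the partial transpose of a matrix of this form. Its singular values are then approximately $|\kappa|\sigma_j(B)\sigma_k(B)$, all of constant order.

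Choose the trial with the smaller ratio $\sigma_2(A)/\sigma_1(A)$, and read $\widehat B$ from its top singular vector. Let $\widehat{\mathbf U},\widehat{\mathbf V}$ be the coefficient matrices of the two factors in that trial. Then $\widehat{\mathbf M}=\widehat{\mathbf U}\widehat B\widehat{\mathbf V}^\top$ satisfies $\operatorname{dist}(\widehat{\mathbf M},\mathbf M^*)\le\Lambda^C\eta_0$, which is (III.1). ∎

### B. Proof of Lemma III.2

Gaussian tails give the upper bounds in (III.2). For $|z|\le1$, put $\delta(z)=1-|z|+1/d$. Each coordinate of $a(z)$ has variance comparable to $1/(d\delta)$, and each coordinate of $a'(z)$ has variance at most $C/(d\delta^3)$. With probability $1-o(1)$, throughout the closed disc,

$$d\delta^3|a'|^2\le\log^2d,\qquad d\delta|a|^2\ge d^{-4/r}.\tag{A.8}$$

The first bound follows from a union bound on a fine net. For the second, let $t=d^{-4/r}$. Choose $Cd\,t^{-1}\log^2d$ points so that every $z$ is within $\sqrt t\,\delta(z)/\log d$ of one of them. By the derivative bound, a violation forces $d\delta|a|^2\le Ct$ at one of these points. This has probability at most $C_rd\,t^{r-1}\log^2d=o(1)$. In particular, (III.2) holds.

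Write $|v\wedge w|^2=|v|^2|w|^2-|v^*w|^2$, and let $\mathsf P[\cdot](z)$ denote the Poisson integral. The next lemma shows that a polynomial nearly parallel to $a$ on the circle is also nearly parallel to it inside.

**Lemma A.4.** With probability $1-o(1)$, every vector polynomial $B$ in $z$ and every $|z|<1$ satisfy

$$|a\wedge B|^2(z)\le\frac{\Lambda^4}{d\delta(z)}\,\mathsf P[|a\wedge B|^2](z).\tag{A.9}$$

*Proof:* Put $\delta_0=1-|z|$. If $d\delta_0\le\Lambda$, subharmonicity proves the claim. Otherwise fix $z$, and set $N=\lfloor d\delta_0/10\rfloor$ and

$$m(w)=\frac{w+z}{1+\bar zw},\qquad A_0=\sqrt{dm'}\;a\circ m,\qquad B_0=\frac{B\circ m}{\sqrt{dm'}}.$$

Then $\|A_0\wedge B_0\|^2=\mathsf P[|a\wedge B|^2](z)$. The Taylor coefficients of $A_0$ are the coefficients of $\sqrt d\,a$ in the orthonormal system

$$\frac{\sqrt{1-|z|^2}}{1-\bar zw}\Big(\frac{w-z}{1-\bar zw}\Big)^j,\qquad j\ge0.$$

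On $|w|=1+\delta_0/2$, the ratio in parentheses has modulus at most $4$. For $j\le N$, Cauchy's estimate therefore bounds the Taylor tail beyond degree $D$ by $d^C4^Ne^{-d\delta_0/3}\le d^Ce^{-\Lambda/6}$. Up to a superpolynomially small error in total variation, the coefficients of $A_0$ of orders $0,\dots,N$ are thus i.i.d. $\mathcal{CN}(0,I_r)$.

Let $J_k$ project onto the line through $A_k(0)$, and run the Schur recursion

$$A_{k+1}=(J_k+w^{-1}J_k^\perp)A_k,\qquad B_{k+1}=(wJ_k+J_k^\perp)B_k.$$

These functions are analytic, and $|A_k\wedge B_k|$ on the circle does not depend on $k$. We have $A_{k+1}(0)=A_k(0)+\gamma_k$, where $\gamma_k=J_k^\perp A_k'(0)$.

The recursion only rearranges orthogonal components of the Gaussian coefficients. By induction, given $A_0(0),\dots,A_k(0)$, the coefficients of $A_k$ of orders $1,\dots,N-k$ remain i.i.d. standard Gaussian. Hence $\sigma_k=|A_k(0)|^2$ has independent $\mathrm{Gamma}(r-1)$ increments $|\gamma_k|^2$.

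Choose a unit vector $x_0\perp A_0(0)$, depending only on $A_0(0)$, and define

$$x_{k+1}=x_k-(\gamma_k^*x_k)A_k(0)/\sigma_k.$$

Then $x_k\perp A_k(0)$, and $x_k^*B_k(0)$ does not depend on $k$. Moreover,

$$|x_{k+1}|^2=|x_k|^2(1+E_k/\sigma_k),$$

where the $E_k=|\gamma_k^*x_k|^2/|x_k|^2$ are independent standard exponentials. Note that $1+E_k/\sigma_k\le\sigma_{k+1}/\sigma_k$.

Let $k_0=\lceil d^{1/r}\rceil$. Except with superpolynomially small probability, $(r-1)k/2\le\sigma_k\le2rk$ for $k_0\le k\le N$, and $\sum_{k_0\le k<N}E_k/k\le2\log d$. On this event,

$$|x_N|^2\le(\sigma_{k_0}/\sigma_0)\,d^{4/(r-1)}.$$

Consequently,

$$\sigma_0|x_0^*B_0(0)|^2\le\frac{\sigma_0|x_N|^2}{\sigma_N}\,|A_N\wedge B_N|^2(0)\le\frac{C_rd^{9/r}}N\,\|A_0\wedge B_0\|^2.$$

Sum over an orthonormal basis of choices of $x_0$. This proves (A.9) at $z$, with room in the constant, on an event that does not depend on $B$.

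Take a union bound over a $d^{-5}$-net of $\{d\delta_0>\Lambda\}$. Within that distance, Poisson integrals of nonnegative functions change by a bounded factor. By Cauchy's estimate, $a\wedge B$ changes by at most $Cd^{-4}\mathsf P[|a\wedge B|^2]^{1/2}$. The bound therefore holds for all $z$. ∎

*Proof of (III.3):* Write $ga=B+R$, where $R$ contains the negative frequencies. Then $a\wedge B=-a\wedge R$ on the circle, so $\|a\wedge B\|\le\|R\|\log d$.

The function $\chi=a^*B/|a|^2$ is smooth on the closed disc. On the circle, $\|\chi-g\|\le\Lambda\|R\|$. Direct differentiation gives $\bar\partial\chi=a'^*(B-\chi a)/|a|^2$. By (A.8) and (A.9),

$$|\bar\partial\chi|^2\le\frac{|a'|^2|a\wedge B|^2}{|a|^6}\le\Lambda^C\frac d\delta\,\mathsf P[|a\wedge B|^2].$$

Stokes' formula gives $\chi_{-k}=\pi^{-1}\int z^{k-1}\bar\partial\chi\,dA$ for $k\ge1$, where $dA$ is area measure on the disc. Bessel's inequality then yields

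$$\sum_{k\ge1}k|\chi_{-k}|^2\le\frac1\pi\int|\bar\partial\chi|^2dA\le\Lambda^Cd\,\|R\|^2.$$

Here we used that Poisson integration preserves circular averages, and that the radial integral of $1/\delta$ is $O(\log d)$. It follows that $\sum_{k\ge1}\min(k,d)|g_{-k}|^2\le\Lambda^Cd\|R\|^2$.

Apply this bound to $z^Lg$ to control the frequencies below $-L$. Apply it to $z^L\bar g$ and $a^\#$, which has the same law as $a$, to control those above $L$. Adding the two bounds proves (III.3). ∎

### C. Proof of Theorem III.3

We construct a phase perturbation that moves the image by a constant amount and barely violates its support. We start with one slow mode and cancel a fraction $\Theta(1/r)$ of its leakage at each finer scale.

In this section, $\|\cdot\|_{\mathbb P}$ denotes the $L^2$ norm of a random variable. We use two standard consequences of the Hermite expansion. Let $p$ be a polynomial in Gaussian variables.

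- If $\gamma$ is a standard complex Gaussian coordinate, and $p$ has degree at most $m$ in $(\gamma,\bar\gamma)$, then $\|\gamma p\|_{\mathbb P}\le2\sqrt{m+1}\,\|p\|_{\mathbb P}$.
- If $X$ differentiates along a skew-Hermitian linear field of norm at most one, then $X$ is skew-adjoint for the Gaussian measure, and $\|Xp\|_{\mathbb P}\le(\deg p)\|p\|_{\mathbb P}$.

Let $A=\sqrt d\,(a,a^\#)$. Its coefficients $A_l$ with $l<\lfloor d/2\rfloor$ are i.i.d. $\mathcal{CN}(0,I_{2r})$. Write $(\cdot)_-$ for the part with negative frequencies.

**Lemma A.5.** There is $\phi=\sum_{1\le k\le d/2}p_kz^{-k}$ with $p_1=1$, where each $p_k$ is a polynomial in $(\mathbf U,\overline{\mathbf U})$ of degree $m_k\le C\log d$, such that

$$\sum_k(1+m_k)\|p_k\|_{\mathbb P}\le C_r,\qquad\mathbb E\|(\phi A)_-\|^2\le C_rd^{-2c/r}.\tag{A.10}$$

*Proof:* Start from $\phi=z^{-1}$. At stage $i$, put $N=3^i$ and write $(\phi A)_-=R=\sum_{j=1}^NR_jz^{-j}$. This residual depends only on the $A_l$ with $l<N$. As long as $3N\le d/2$, add to $\phi$ the function

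$$h=\sum_{2N<k\le3N}p_kz^{-k},\qquad p_k=-\frac\theta N\sum_{j=1}^NA_{k-j}^*R_j.$$

Call $A_l$ *new* if $l\ge N$. The new residual is

$$R^+=R+(hA_{\ge N})_-+hA_{<N}.$$

Condition on the old variables. The middle term is sesquilinear in the new ones and has mean $-\theta R$. Each of its at most $6rN$ scalar coefficients is a combination of distinct monomials $A_{l,\alpha}\overline{A_{l',\alpha'}}$, and has variance at most $\theta^2\|R\|^2/N$. The total variance is therefore at most $6r\theta^2\|R\|^2$.

The last term is odd in the new variables, so it is orthogonal to the other two. Group the old variables into blocks $3^{j-1}\le l<3^j$, with $A_0$ forming block $0$. By induction, $R$ and $h$ have degree at most $2+i-j$ in block $j$. The first Gaussian fact gives, at each point $s$ of the circle,

$$\|h(s)A_{<N}(s)\|_{\mathbb P}\le\sum_{j\le i}2\sqrt{2r\,3^j(3+i-j)}\;\|h(s)\|_{\mathbb P}\le C\sqrt{rN}\,\|h(s)\|_{\mathbb P}.$$

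Since $\mathbb E\|h\|^2=\theta^2\mathbb E\|R\|^2/N$, there is an absolute constant $C_1\ge1$ with

$$\mathbb E\|R^+\|^2\le(1-2\theta+C_1r\theta^2)\,\mathbb E\|R\|^2.$$

Choose $\theta=1/(C_1r)$. At stage $i$ we then have $\mathbb E\|R\|^2\le2r(1-\theta)^i$. After $\lfloor\log_3(d/2)\rfloor$ stages, this proves the second bound in (A.10).

The coefficients added at stage $i$ have degree at most $2i+2$. Their norms sum to at most $\theta\sqrt{2r}(1-\theta)^{i/2}$. Summing over $i$ proves the first bound. ∎

*Proof of Theorem III.3:* Let $\varphi=\phi+\bar\phi$, a real function on the circle. Let $\partial$ differentiate along the vector field $\dot a=P_0(i\varphi a)$, holding $\mathbf V$ and the data fixed. Write $\mathbf M=\mathbf M^*$, and use the Hermitian Frobenius inner product on matrices.

*The field is hard to detect.* Expanding $\varphi$ in sines and cosines gives $\partial=\sum_\mu q_\mu X_\mu$. Each $q_\mu$ is twice the real or imaginary part of some $p_k$, and each $X_\mu$ is a skew-Hermitian linear field of norm at most one. Let $w_i=\zeta_ia(s_i)^\top b(t_i)$. For bounded, locally Lipschitz $F$ with integrable $\partial F$, integration by parts gives

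$$\mathbb E\,\partial F=-\mathbb E[F\,\Sigma],\qquad\Sigma=\sum_\mu X_\mu q_\mu+\sum_{i\le n}\epsilon_i\,\partial|w_i|^2.\tag{A.11}$$

The first sum has norm at most $C_r$, by (A.10) and the second Gaussian fact.

Next, $\dot a=i\varphi a-iQ_0(\varphi a)$, and the first term does not change any intensity. Hence

$$\big|\partial|w_i|^2\big|\le2|a(s_i)|\,|b(t_i)|^2\,|Q_0(\varphi a)(s_i)|.$$

We have $\|Q_0(\varphi a)\|^2=\|(\phi A)_-\|^2/d$. The frequencies of $Q_0(\varphi a)$ are distinct modulo $2d$, so this is also its mean square on the grid. By the first Gaussian fact, the factor $|a|^2$ costs at most $C_r\log d$ in expectation. Therefore

$$\mathbb E\Sigma^2\le C_r\big(1+n\,d^{-1-c/r}\big).\tag{A.12}$$

*The field moves the image.* Let $W$ be the $d\times d$ matrix of $g\mapsto P_0(i(z+z^{-1})g)$. It is skew-Hermitian, with trace zero and norm at most $2$. Averaging over $\mathbf V$ gives

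$$\mathbb E\operatorname{Re}\langle W\mathbf M,\dot{\mathbf M}\rangle=\mathbb E\int(z+z^{-1})\varphi|a|^2+O(1/d)=2r+o(1).\tag{A.13}$$

For the last equality, the constant Fourier coefficient of $|a|^2$ has mean $r$, and every other coefficient has norm at most $\sqrt{r/d}$. Now use $p_1=1$ and (A.10).

We also have $\mathbb E\|\mathbf M\|_F^2\|\dot{\mathbf M}\|_F^2\le C_r$. Indeed, $\|\dot{\mathbf M}\|_F\le\|\varphi\|_\infty\|\mathbf U\|_F\|\mathbf V\|_F$, and $\|\varphi\|_\infty$ is bounded in $L^2$ by (A.10). The event $\|\mathbf U\|_F^2>2r$ is exponentially unlikely. It contributes $o(1)$, since higher moments of $\varphi$ are polynomial in $d$ by hypercontractivity.

*An accurate estimator would detect the motion.* Let $\mathcal J_{\mathbf M}$ be the sum of the orthogonal projections onto $\mathbb C\mathbf M$ and $\mathbb C\mathbf M^\#$. Put $\lambda=\operatorname{dist}(\widehat{\mathbf M},\mathbf M)$, so that $\|\mathcal J_{\widehat{\mathbf M}}-\mathcal J_{\mathbf M}\|\le2\lambda$. Define

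$$F=\operatorname{Re}\langle\mathbf M,(\mathcal J_{\widehat{\mathbf M}}-\mathcal J_{\mathbf M})W\mathbf M\rangle,\qquad\text{so that }|F|\le4\lambda\|\mathbf M\|_F^2.$$

By the law of large numbers, the bounded quantity

$$\varepsilon=\frac{|\langle\mathbf M,W\mathbf M\rangle|+|\langle\mathbf M,\mathbf M^\#\rangle|+|\langle\mathbf M^\#,W\mathbf M\rangle|}{\|\mathbf M\|_F^2}$$

tends to zero in probability. The subtracted term in $F$ equals $\operatorname{Re}(\langle\mathbf M,\mathbf M^\#\rangle\langle\mathbf M^\#,W\mathbf M\rangle)/\|\mathbf M\|_F^2$, so its derivative is $O(\varepsilon\|\mathbf M\|_F\|\dot{\mathbf M}\|_F)$. Differentiate the other term, and then replace $\mathcal J_{\widehat{\mathbf M}}$ by $\mathcal J_{\mathbf M}$. This gives

$$\partial F=-\operatorname{Re}\langle W\mathbf M,\dot{\mathbf M}\rangle+O\big((\lambda+\varepsilon)\|\mathbf M\|_F\|\dot{\mathbf M}\|_F\big).\tag{A.14}$$

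Let $0<\tau<1$ and $p=\mathbb P(\lambda>\tau)$. Clip $F$ to $[-8r\tau,8r\tau]$. Since $\|\mathbf M\|_F^2\to r$ in probability, clipping occurs with probability at most $p+o(1)$. Apply (A.11) to the clipped function, and use (A.13), (A.14) and Cauchy–Schwarz:

$$2r-o(1)\le C_r(\tau+\sqrt p)+8r\tau\,(\mathbb E\Sigma^2)^{1/2}.$$

Choose $\tau^2=c_r\min(1,d^{1+c/r}/n)$ with $c_r$ small. By (A.12), the terms containing $\tau$ total at most $r$. Thus $p$ is bounded below by a positive constant depending only on $r$, which proves (III.4). ∎
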